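# Group Size and the Rationality of Plurality Voting in Multi-Agent Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents vote by plurality on each argument of an argumentation framework, the outcome need not be a complete labelling. We ask, for a fixed finite framework, for which numbers of agents this can happen in a profile without ties. If agents submit complete labellings, a framework on which the rule ever fails admits a failure with 7 agents and with every number from 9 on, and no other number has this property. We derive an exact characterisation of the frameworks on which the rule never fails, and show that recognising them is coNP-complete. If agents are restricted to preferred or semi-stable labellings, no bounded number of agents is enough. For these semantics we determine exactly which sets of odd group sizes can be the ones at which the rule fails. We also show that, in the worst case over frameworks with $m$ arguments, the first failure requires $2^{\Theta(m\log m)}$ agents. On the frameworks constructed for these two results, whenever plurality fails, so does every anonymous, weakly systematic and supportive operator defined on the tie-free profiles.

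## 1 Introduction

In Dung's model of argumentation [12], a set of conflicting arguments often has several reasonable evaluations. Each is a *complete labelling*, which marks every argument as accepted ($\mathtt{in}$), rejected ($\mathtt{out}$) or undecided ($\mathtt{undec}$). Awad, Booth, Tohmé and Rahwan [3] studied how a group can combine the labellings of its members. Their central example is the *argument-wise plurality rule* (AWPR), which gives each argument its most popular label. The result may fail to be complete.

**Example 1 (Seven Jurors).** Two experts offer incompatible accounts $a$ and $b$ of an accident, and either account refutes the driver's story $c$. Thus $a$ and $b$ defeat each other, and both defeat $c$. The complete labellings of $(a,b,c)$ are
$$L=(\mathtt{in},\mathtt{out},\mathtt{out}),\qquad L'=(\mathtt{out},\mathtt{in},\mathtt{out}),\qquad G=(\mathtt{undec},\mathtt{undec},\mathtt{undec}).$$
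Suppose two jurors submit $L$, two submit $L'$ and three submit $G$. The jury then rejects $c$ without accepting any argument against it.

Ties aside, this cannot happen to a jury of six or fewer. Nor can it happen to a jury of eight. The counterexamples to the rationality of AWPR in [3] all have three or seven agents, and one may wonder whether this is a coincidence. Our question is the following.

> *Given an argumentation framework, and a semantics from which the agents choose their labellings, for which numbers of agents can plurality voting produce an irrational outcome?*

We make three contributions. The first is to show that, under complete semantics, seven agents expose every framework on which AWPR can fail. The group sizes with this property are exactly $7,9,10,11,\ldots$

The second is a necessary and sufficient condition for AWPR to be collectively rational on a framework under complete semantics. Two sufficient conditions are given in [3], where it is observed that weakening them appears difficult.

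The third concerns agents who submit preferred or semi-stable labellings while, as in [3], the outcome only has to be complete. Here the answer is very different. There is a framework on which AWPR fails for 101 agents and for no other number below 201. We describe all possible patterns of odd group sizes, and find how large the smallest failing group can be. The same frameworks yield impossibility results, for the postulates of [3, Theorem 4], that take effect only in extremely large groups.

Section 2 gives the background, and Section 3 collects facts that hold for every semantics. Sections 4 and 5 treat complete and stable semantics, and Section 6 treats preferred and semi-stable semantics. Related work is discussed in Section 7.

## 2 Background

**Definition 1 (Framework and labellings).** An *argumentation framework* $AF=\langle\mathcal A,\rightharpoonup\rangle$ consists of a finite set of arguments and a binary defeat relation on it. A *labelling* is a map $L:\mathcal A\to\{\mathtt{in},\mathtt{out},\mathtt{undec}\}$. It is *complete* if each argument is $\mathtt{in}$ exactly when all its defeaters are $\mathtt{out}$, and $\mathtt{out}$ exactly when some defeater is $\mathtt{in}$.

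Among the complete labellings, the *preferred* ones have an inclusion-maximal set $\mathtt{in}(L)$ of accepted arguments. The *semi-stable* ones have an inclusion-minimal set $\mathtt{undec}(L)$, and the *stable* ones have $\mathtt{undec}(L)=\emptyset$. We use the following standard facts [6, 12].

- $\mathit{Stab}(AF)\subseteq \mathit{Semi}(AF)\subseteq \mathit{Pref}(AF)\subseteq \mathit{Comp}(AF)$.
- For complete labellings, $\mathtt{in}(L)\subseteq\mathtt{in}(L')$ implies $\mathtt{out}(L)\subseteq\mathtt{out}(L')$. In particular, $\mathtt{in}(L)$ determines $L$.
- There is a complete labelling $G$, the *grounded* labelling, whose $\mathtt{in}$ and $\mathtt{out}$ labels are shared by all complete labellings.

A *profile of size $n$* from a set $D$ of labellings is an element of $D^n$. Given a profile, $\#(a,x)$ denotes the number of agents who give label $x$ to argument $a$.

**Definition 2 (AWPR).** Label $x$ *wins* at $a$ if $\#(a,x)>\#(a,y)$ for all $y\ne x$. A profile is *tie-free* if some label wins at every argument. The winning labels then form its *outcome*.

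As in [3], the rule is undefined on other profiles.

**Definition 3 (Failure set).** For $D\subseteq \mathit{Comp}(AF)$, the *failure set* $\mathrm{Fail}(D)$ is the set of sizes of tie-free profiles from $D$ whose outcome is not complete.

We also consider other operators. For fixed $D$ and $n$, call a map from profiles to labellings *good* if it satisfies the five postulates of [3, Theorem 4].

- **No-Tie Universal Domain.** It is defined on every tie-free profile in $D^n$.
- **Anonymity.** Permuting the agents does not change the result.
- **Weak Systematicity.** Two arguments that receive the same tuple of votes, in the same or in different profiles, get the same collective label.
- **Supportiveness.** Each argument gets a label that some agent gave it.
- **Collective Rationality.** The result is a complete labelling.

AWPR satisfies the first four [3]. It is therefore good exactly when $n\notin\mathrm{Fail}(D)$.

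## 3 General Properties of Failure Sets

If at least half of the agents in a tie-free profile submit the same labelling, then that labelling is the outcome. We use this observation repeatedly. It shows in particular that no failure set contains 1 or 2.

A failure at one size forces failures at certain others. Put
$$S(n)=\{N\in\mathbb N : |N-kn|<k \text{ for some integer } k\ge1\}.$$
This set contains $n$ and all sufficiently large integers.

**Lemma 1.** *If $n\in\mathrm{Fail}(D)$, then $S(n)\subseteq\mathrm{Fail}(D)$.*

*Proof.* Take $k$ copies of a failing profile. Every winner now leads by at least $k$ votes. Adding or removing an agent changes each lead by at most one, so fewer than $k$ such changes leave the outcome unchanged. ∎

The number seven enters through the *dual discriminator* of Fried and Pixley [14],
$$d(x,y,z)=\begin{cases}y&\text{if } y=z,\\ x&\text{otherwise.}\end{cases}$$
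Whenever two of its inputs agree, $d$ returns their common value. We apply $d$ to labellings argument by argument. Let
$$\mathcal N=\{7\}\cup\{9,10,11,\ldots\}.$$

**Lemma 2.**

*(a) If $n\in\mathcal N$, then for any labellings $K,K',K''$, some tie-free profile of size $n$ from $\{K,K',K''\}$ has outcome $d(K,K',K'')$.*

*(b) If $n\notin\mathcal N$, then every winning label in a profile of size $n$ has at least $n/2$ votes.*

*Proof.* (a) Let $p=\lfloor (n-1)/2\rfloor$, $q=\lceil (n-p)/2\rceil$ and $r=n-p-q$. Then $p<q+r$ and $r\le q<p$. To see the last inequality, note that $n=7$ gives $(p,q,r)=(3,2,2)$, while $n\geq 9$ gives $p\ge4$ and $q\le(p+3)/2$.

Let $p$, $q$ and $r$ agents submit $K$, $K'$ and $K''$ respectively. Where $K'$ and $K''$ agree, their label has a majority. Everywhere else, the label of $K$ wins.

(b) A label that wins with $v$ votes satisfies $n\le 3v-2$. For $n\in\{1,\ldots,6,8\}$, no integer $v<n/2$ does so. ∎

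This already explains the seven-agent examples of [3]. They concern two parts of Collective Rationality: *IN-CR2*, that an accepted argument has no undecided defeater, and *UNDEC-CR1*, that an undecided argument has no accepted defeater.

**Proposition 1.** *Let $D\subseteq \mathit{Comp}(AF)$. The set of sizes at which AWPR violates IN-CR2 on $D$ is either empty or equal to $\mathcal N$. The same holds for UNDEC-CR1.*

*Proof.* In either kind of violation there are arguments $a,b$, one defeating the other, such that $\mathtt{in}$ wins at $a$ and $\mathtt{undec}$ wins at $b$. Every agent who accepts $a$ rejects $b$, so
$$\#(a,\mathtt{in})\le\#(b,\mathtt{out})<\#(b,\mathtt{undec})\le n-\#(a,\mathtt{in}).$$
By Lemma 2(b), $n\in\mathcal N$.

The agents undecided on $b$ outnumber the largest group that agrees on $a$. Hence two of them, with labellings $K'$ and $K''$, disagree on $a$. Let $K$ be a submitted labelling that accepts $a$. Then $d(K,K',K'')$ has the same violation, and Lemma 2(a) reproduces it at every size in $\mathcal N$. ∎

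## 4 Complete and Stable Semantics

### 4.1 Sets of Labellings Closed under Plurality

Fix a non-empty set $D$ of labellings. Label $x$ is *possible* at $a$ if some member of $D$ gives $x$ to $a$. It *permits* $y$ at $b$ if some member gives $x$ to $a$ and $y$ to $b$.

**Definition 4 (All-or-one pair).** A pair of arguments is *all-or-one* if every possible label at either argument permits either all possible labels at the other, or exactly one.

These are the 0/1/all constraints of Cooper, Cohen and Jeavons [9]. The next lemma is known [4, 14, 16], and we include its short proof.

**Lemma 3.** *Suppose $D$ is closed under $d$.*

*(a) Every pair of arguments is all-or-one.*

*(b) Consider finitely many requirements of the form $L(a)=x$. If every set of at most two of them is met by a member of $D$, then some member meets them all.*

*Proof.* (a) Suppose $K',K''\in D$ give $x$ to $a$ and differ at $b$. For every $K\in D$, the labelling $d(K,K',K'')$ gives $x$ to $a$ and $K(b)$ to $b$.

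(b) Use induction on the number of requirements, which we may take to be at least three. For $i=1,2,3$, choose $K_i\in D$ meeting all but possibly the $i$-th. Each requirement is met by two of the $K_i$, and hence by $d(K_1,K_2,K_3)$. ∎

The link with voting is a counting argument similar to that of [3, Proposition 4].

**Lemma 4.** *Let $a,b$ be an all-or-one pair, and let $x$ win at $a$ in a profile from $D$. If $x$ permits only $y$ at $b$, then $y$ wins at $b$. Consequently, the outcome of a tie-free profile agrees on $\{a,b\}$ with some member of $D$.*

*Proof.* Any other possible label $y'$ at $b$ does not permit $x$, so it permits a single label $x'\ne x$ at $a$. Therefore
$$\#(b,y')\le\#(a,x')<\#(a,x)\le\#(b,y).$$
For the last claim, the only other case is that $x$ permits all possible labels at $b$, and these include the winner. ∎

**Proposition 2.** *For each $n\in\mathcal N$, the following are equivalent.*

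1. *$D$ contains the outcome of every tie-free profile from $D$.*
2. *$D$ contains the outcome of every tie-free profile of size $n$ from $D$.*
3. *$D$ is closed under $d$.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Lemma 2(a). Assume 3. By Lemmas 3(a) and 4, an outcome agrees with some member of $D$ on any two arguments. By Lemma 3(b), it belongs to $D$. ∎

This proof uses neither the defeat relation nor the number of labels. Proposition 2 therefore holds for issue-wise plurality on any finite domain of non-binary evaluations in the sense of [11].

### 4.2 The Possible Failure Sets

**Theorem 1.** *For every framework, $\mathrm{Fail}(\mathit{Comp}(AF))$ is either empty or contains $\mathcal N$, and for some framework it equals $\mathcal N$. The sets that occur as its odd part are exactly*
$$\emptyset,\qquad\{3,5,7,\ldots\},\qquad\{5,7,9,\ldots\},\qquad\{7,9,11,\ldots\}.$$

*Proof.* The first claim is Proposition 2 with $D=\mathit{Comp}(AF)$. Since $5\in S(3)$, Lemma 1 leaves only the four listed odd parts. We show that each occurs. A single undefeated argument gives $\emptyset$.

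*First odd failure at 3.* Take three arguments that defeat one another, and let three agents each accept a different one. The outcome rejects all three, which is not complete.

*First odd failure at 7.* Take Example 1, whose three complete labellings all differ at $a$. If $n\notin\mathcal N$, Lemma 2(b) applied at $a$ shows that at least half of the agents in a tie-free profile submit the same labelling. So there is no failure of size $n$. Since there is one of size 7, the failure set equals $\mathcal N$.

*First odd failure at 5.* Take a self-defeating argument $c$ and, for each ordering $(i,j,k)$ of $\{1,2,3\}$, two arguments $a_{ij}$ and $h_{ij}$. Let $a_{ij}$ defeat $a_{ji}$, $h_{ij}$ and $c$. Let $h_{ij}$ defeat itself and $a_{ik}$.

Accepting $a_{ik}$ requires rejecting $h_{ij}$, and hence accepting $a_{ij}$. Moreover, $a_{ij}$ and $a_{ji}$ cannot both be accepted. It follows that there are exactly four complete labellings. One is the all-undecided labelling $G$. The others are $L_1,L_2,L_3$, where $L_i$ accepts $a_{ij}$ and $a_{ik}$, rejects what they defeat, and leaves the rest undecided.

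The outcome of $(L_1,L_2,L_3,G,G)$ rejects $c$ and leaves everything else undecided, so it is not complete. A failure of size 3 would need three distinct labellings. These would include some $L_i$ and $L_j$, together with a third that leaves $a_{ij}$ undecided, and so there would be a tie at $a_{ij}$. ∎

Under stable semantics only two labels are used, and we recover the familiar three-voter test for majority voting (see [18]).

**Proposition 3.** *The sets that occur as $\mathrm{Fail}(\mathit{Stab}(AF))$ are exactly $\emptyset$, $\{3,5,6,7,\ldots\}$ and $\{3,4,5,\ldots\}$.*

*Proof.* An outcome has no undecided argument, so it is complete exactly when it is stable. If there is a failure, Proposition 2 gives stable labellings $K,K',K''$ for which $d(K,K',K'')$ is not stable. This labelling is the outcome of the profile $(K,K',K'')$. By Lemma 1, the failure set contains $S(3)=\{3,5,6,7,\ldots\}$.

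A single undefeated argument gives $\emptyset$. Three mutually defeating arguments fail at size 3. They do not fail at size 4, since two of the four agents must submit the same stable labelling. Four mutually defeating arguments fail at both sizes, by letting all agents accept different arguments. ∎

## 5 The Frameworks on Which Plurality Is Collectively Rational

In this section, "possible", "permits", "whenever" and "never" refer to the complete labellings of $AF$.

**Theorem 2.** *$\mathrm{Fail}(\mathit{Comp}(AF))=\emptyset$ if and only if the following conditions hold.*

- **(P)** *Whenever $b$ defeats $a$, the pair $a,b$ is all-or-one.*
- **(O)** *Every argument $a$ that can be $\mathtt{out}$ has one fixed defeater that is $\mathtt{in}$ whenever $a$ is $\mathtt{out}$.*
- **(U)** *Every argument $a$ that can be $\mathtt{undec}$ has either one fixed defeater that is $\mathtt{undec}$ whenever $a$ is, or two defeaters that are never both decided.*

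*Proof.* Assume the conditions, and let $M$ be the outcome of a tie-free profile. By (P) and Lemma 4, $M$ agrees with some complete labelling on the two ends of each defeat. Consider an argument $a$.

- If $M(a)=\mathtt{in}$, it follows that $M$ rejects every defeater of $a$.
- If $M(a)=\mathtt{out}$, it follows that $M$ accepts the defeater given by (O).
- If $M(a)=\mathtt{undec}$, it follows that $M$ accepts no defeater of $a$. In the first case of (U), $M$ leaves the fixed defeater undecided. In the second, one of the two defeaters gets $\mathtt{undec}$ from at least half of the agents, so $M$ leaves it undecided.

Thus $M$ is complete.

Conversely, suppose there is no failure. By Proposition 2, $\mathit{Comp}(AF)$ is closed under $d$, and Lemma 3(a) gives (P).

For (O), let $a$ be an argument that can be $\mathtt{out}$. If $G$ accepts a defeater of $a$, that defeater will do. Otherwise, choose a complete labelling $K$ that rejects $a$ and accepts as few of its defeaters as possible. Let $b$ be one of those it accepts. Suppose some complete $K'$ rejects $a$ without accepting $b$. Then $d(G,K,K')$ rejects $a$, and accepts only those defeaters of $a$ that both $K$ and $K'$ accept. This contradicts the choice of $K$.

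For (U), suppose $a$ can be $\mathtt{undec}$ and the first alternative fails. Then each defeater of $a$ is $\mathtt{out}$ in some complete labelling that leaves $a$ undecided. No complete labelling leaves $a$ undecided and rejects all its defeaters. By Lemma 3(b), there are therefore two defeaters $b,b'$ that are never both $\mathtt{out}$.

When $a$ is undecided and one of $b,b'$ is rejected, the other must be undecided. So $(b,b')$ can take the values $(\mathtt{out},\mathtt{undec})$ and $(\mathtt{undec},\mathtt{out})$. Neither label is constant, so $G$ supplies $(\mathtt{undec},\mathtt{undec})$. By Lemma 3(a), $\mathtt{undec}$ at either argument permits all possible labels at the other.

Now suppose $(b,b')$ can take values $(x,y)$ that are both decided. Then $x$ at $b$ permits $y$ and $\mathtt{undec}$, and hence also $\mathtt{out}$. So $\mathtt{out}$ at $b'$ permits $x$ and $\mathtt{undec}$, and hence also $\mathtt{out}$. This contradicts the choice of $b,b'$. ∎

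**Example 2.** Extend Example 1 by an argument $e$ such that $e$ and $c$ defeat each other. Besides the all-undecided labelling, there are three complete labellings. They have $e$ accepted, $c$ rejected, and $(a,b)$ labelled as in $L$, $L'$ or $G$. Conditions (P), (O) and (U) hold, with $e$ as the fixed defeater of $c$. Adding one argument has thus made AWPR rational for every group size. Neither sufficient condition of [3] applies: the framework is connected but is not a single issue, and $c$ has three defeaters that can be undecided.

On a natural class of frameworks, the "disconnected issues" condition of [3] turns out to be necessary, once the arguments decided by $G$ are set aside. Call an argument *open* if $G$ leaves it undecided. Call two arguments *opposite* if their labels are always $(\mathtt{in},\mathtt{out})$, $(\mathtt{out},\mathtt{in})$ or $(\mathtt{undec},\mathtt{undec})$.

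**Corollary 1.** *Suppose every open argument can be $\mathtt{in}$ and can be $\mathtt{out}$. Then $\mathrm{Fail}(\mathit{Comp}(AF))=\emptyset$ if and only if every defeat between open arguments joins opposite arguments. In particular, for a symmetric and irreflexive defeat relation, this holds exactly when every component is an isolated argument or a complete bipartite graph.*

*Proof.* Assume (P), and consider a defeat between open arguments. At either end, $\mathtt{in}$ permits only $\mathtt{out}$. So $\mathtt{undec}$ does not permit $\mathtt{in}$, and therefore permits only $\mathtt{undec}$. In turn, $\mathtt{out}$ does not permit $\mathtt{undec}$, and therefore permits only $\mathtt{in}$.

Conversely, opposite pairs are all-or-one, as are pairs in which one label is constant. This gives (P). An open argument has an open defeater, which serves for both (O) and (U). An argument rejected by $G$ has a defeater accepted by $G$, which serves for (O).

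In the symmetric irreflexive case, every maximal set of pairwise non-adjacent arguments is the accepted set of a stable labelling. So every non-isolated argument can be $\mathtt{in}$ and can be $\mathtt{out}$. If adjacent arguments are opposite, each component is bipartite. Arguments on different sides of it are never accepted together, and hence are adjacent. Conversely, the arguments on one side of a complete bipartite component have the same defeaters and so the same label, which makes the two sides opposite. ∎

A test this simple is unlikely to exist for all frameworks.

**Corollary 2.** *Deciding whether $\mathrm{Fail}(\mathit{Comp}(AF))=\emptyset$ is coNP-complete.*

*Proof.* By Theorem 1, a non-empty failure set is certified by a profile of size 7.

It is NP-complete to decide whether some complete labelling of a framework accepts an argument [10]. We may assume that every argument has a defeater, since otherwise the answer is yes. The all-undecided labelling is then complete. Take two disjoint copies of the framework, and add a self-defeating argument $c$ that is defeated by all the others.

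If the answer is no, the new framework has only one complete labelling, so AWPR never fails. If it is yes, either copy can cause $c$ to be rejected while the other stays undecided, and (O) is violated. ∎

## 6 Preferred and Semi-Stable Semantics

When votes are preferred labellings, an outcome can be complete without being preferred. Proposition 2 then no longer controls the failure set. Throughout this section, $\sigma$ is either $\mathit{Pref}$ or $\mathit{Semi}$.

### 6.1 From Inequalities to Frameworks

For a $p\times q$ matrix $A$ with entries $\pm1$, let $W(A)$ be the set of sums $w_1+\cdots+w_q$ over non-negative integer vectors $w$ such that every entry of $Aw$ is positive.

**Lemma 5.** *Suppose every column of $A$ contains a $-1$. Then there is a framework $AF$ with $4q+2p+9$ arguments such that:*

*(a) $\mathit{Pref}(AF)=\mathit{Semi}(AF)$, and this set has $q+3$ members;*

*(b) $\mathrm{Fail}(\sigma(AF))=W(A)$;*

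*(c) every good operator for $\sigma(AF)$ agrees with AWPR on the tie-free profiles from $\sigma(AF)$.*

*Proof.* Put three columns consisting entirely of $-1$ in front of $A$, and number all the columns $0,1,\ldots,q+2$. This leaves $W(A)$ unchanged, since moving weight from a new column to an old one decreases no entry of $Aw$. We keep the name $A$ for the enlarged matrix.

The arguments are $s_j,s'_j,h_j,h'_j$ for each column $j\ge1$, then $e_i,e'_i$ for each row $i$, and finally $c$. The defeats are as follows.

- Distinct arguments $s_j$ defeat one another.
- $s_j$ and $s'_j$ defeat each other, and so do $e_i$ and $e'_i$.
- $s'_j$ defeats $h_j$, and $s_j$ defeats $h'_j$.
- $h_j$ defeats $e_i$ when $A_{ij}=+1$.
- Every $e_i$ defeats $c$.
- Each of $h_j$, $h'_j$, $e'_i$ and $c$ defeats itself.

For each column $k\geq 0$, define a labelling $K_k$ by rejecting $c$ and setting
$$(s_j,s'_j,h_j,h'_j)\mapsto\begin{cases}(\mathtt{in},\mathtt{out},\mathtt{undec},\mathtt{out})&\text{if } j=k,\\ (\mathtt{out},\mathtt{in},\mathtt{out},\mathtt{undec})&\text{if } j\ne k,\end{cases}$$
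$$(e_i,e'_i)\mapsto\begin{cases}(\mathtt{undec},\mathtt{undec})&\text{if } A_{ik}=+1,\\ (\mathtt{in},\mathtt{out})&\text{if } A_{ik}=-1.\end{cases}$$

(a) Each $K_k$ is complete. Indeed, the labels of $s_j,s'_j,h_j,h'_j,e'_i$ are legal by inspection. If $A_{ik}=-1$, all defeaters of $e_i$ are rejected. If $A_{ik}=+1$, none is accepted and $e'_i$ is undecided. Finally, some $e_i$ is accepted because column $k$ contains a $-1$, which justifies rejecting $c$.

Let $L$ be any complete labelling. It accepts no self-defeating argument and at most one $s_j$. If it accepts no $s_j$, then $\mathtt{in}(L)\subseteq\mathtt{in}(K_0)$. If it accepts $s_k$, it rejects $s'_k$ and leaves $h_k$ undecided. It then accepts no $e_i$ with $A_{ik}=+1$, so $\mathtt{in}(L)\subseteq\mathtt{in}(K_k)$.

For $k\ge1$ and $l\ne k$, the arguments $s_k,s'_k$ show that $K_k$ and $K_l$ have incomparable accepted sets. Hence the $K_k$ are exactly the preferred labellings. The arguments $h_k,h'_k$ show that their undecided sets are also incomparable. The undecided set of every complete labelling contains that of some $K_k$, so all the $K_k$ are semi-stable.

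(b) Consider a profile of size $n$ in which $w_k$ agents submit $K_k$. If some $w_k\ge n/2$, there is no failure. In that case $Aw$ also has a non-positive entry, in any row where column $k$ has a $-1$.

Suppose instead that all $w_k<n/2$. The winners at $s_j,s'_j,h_j,h'_j$ are then their labels in $K_0$. These are legal, and every $h_j$ is rejected. The pair $(e_i,e'_i)$ is tied if $(Aw)_i=0$. It gets $(\mathtt{undec},\mathtt{undec})$ if $(Aw)_i>0$, and $(\mathtt{in},\mathtt{out})$ if $(Aw)_i<0$, and both of these are legal. The argument $c$ is rejected unanimously, which is legal exactly when some $e_i$ is accepted. Hence the profile is a failure exactly when all entries of $Aw$ are positive.

(c) Let $F$ be good for size $n$. By Anonymity and Weak Systematicity, on tie-free profiles $F$ labels all arguments by one and the same function of their vote counts.

For $0\le t<n/2$, let $t$ agents submit $K_1$, another $t$ submit $K_2$, and the rest submit $K_0$. This profile is tie-free, since columns 0, 1 and 2 are equal. The arguments $s_1$ and $s_2$ have the same counts, and so get the same label. It is not $\mathtt{in}$, by Collective Rationality, and not $\mathtt{undec}$, by Supportiveness. Thus $F$ rejects any argument with $t<n/2$ votes for $\mathtt{in}$ and $n-t$ votes for $\mathtt{out}$.

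In any tie-free profile, one of $s_j,s'_j$ has such counts and is rejected. Since $s_j$ is the only defeater of $s'_j$, Collective Rationality forces the other to be accepted. It then also forces the labels of $h_j$ and $h'_j$. On all four arguments, $F$ agrees with AWPR.

Apply this to $h_1$ in profiles from $\{K_0,K_1\}$. We find that $F$ follows the majority whenever the votes are divided unequally between $\mathtt{out}$ and $\mathtt{undec}$. So $F$ agrees with AWPR on each $e'_i$. In a complete labelling, $e_i$ is accepted if $e'_i$ is rejected and is undecided otherwise, so $F$ also agrees with AWPR on $e_i$. Supportiveness takes care of $c$. ∎

### 6.2 The Possible Failure Sets

On odd sizes, the restriction in Lemma 1 turns out to be the only one.

**Theorem 3.** *Let $T$ be a set of odd integers greater than 1. The following are equivalent.*

1. *$T$ is the odd part of $\mathrm{Fail}(\sigma(AF))$ for some framework $AF$.*
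2. *For every $n\in T$, all odd members of $S(n)$ belong to $T$.*

*Moreover, for each odd $n\ge3$ there is a framework whose entire failure set is $S(n)$. In both statements the framework can be chosen so that a good operator exists for exactly the sizes outside its failure set.*

*Proof.* Lemma 1 shows that 1 implies 2.

Let $n=2t+1\ge3$. Let $A$ have $n$ columns, and as its rows all vectors with $t+1$ entries $+1$ and $t$ entries $-1$. Lemma 5 gives a framework $AF_n$ with failure set $W(A)$. The all-ones vector shows that $n\in W(A)$, so $S(n)\subseteq W(A)$ by Lemma 1.

For the reverse inclusion, let $w$ be a solution with sum $N$. By symmetry we may assume $w_1\le\cdots\le w_n$. Put $k=w_{t+1}$. The row that is positive on the first $t+1$ coordinates gives
$$k>\sum_{j>t+1}w_j-\sum_{j\le t}w_j=\sum_{j=1}^n|w_j-k|\ge|N-kn|.$$
Hence $N\in S(n)$, and the failure set of $AF_n$ is $S(n)$.

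Now assume 2. If $T$ is empty, use a single undefeated argument. Otherwise choose $n_0\in T$. Let $T_0$ consist of $n_0$ and the finitely many members of $T$ outside $S(n_0)$. Then $T$ is the odd part of $\bigcup_{n\in T_0}S(n)$.

Take the disjoint union of the $AF_n$ for $n\in T_0$. Its $\sigma$-labellings are the combinations of $\sigma$-labellings of the parts. A failing profile restricts to a failing profile on some part. Conversely, a failing profile on a part extends to the union by having all agents agree elsewhere. So the failure set is $\bigcup_{n\in T_0}S(n)$, which proves 1.

For sizes outside the failure set, AWPR is good. For sizes inside it, AWPR fails on some part. By having all agents submit one fixed labelling elsewhere, a good operator would induce a good operator on that part, contradicting Lemma 5(c). ∎

**Example 3.** On $AF_{101}$, the rule fails for 101 agents, for 201 to 203, for 301 to 305, and so on. It is collectively rational for 5100 agents. For every larger group, no good operator exists.

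### 6.3 The Smallest Failing Group

The frameworks $AF_n$ are large compared with $n$. We now show that small frameworks can postpone their first failure much longer.

We use the following theorem of Alon and Vũ [1], which builds on work of Håstad [15]. *Let $\chi_k$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $k\times k$ matrices $A$ with entries $\pm1$. Then $\chi_k=k^{(1/2+o(1))k}$.*

**Theorem 4.** *Among frameworks with $\mathrm{Fail}(\sigma(AF))\neq\emptyset$, the largest possible value of $\min\mathrm{Fail}(\sigma(AF))$ is*

- *$2^{\Theta(m\log m)}$ for frameworks with at most $m$ arguments;*
- *$q^{(1/2+o(1))q}$ for frameworks with at most $q$ labellings in $\sigma(AF)$.*

*The lower bounds are attained by frameworks that have no good operator at any size in their failure set, and hence none for any sufficiently large group.*

*Proof. Upper bounds.* Let $M$ be an outcome that is not complete. Form a matrix $B$ with a column for each $K\in\sigma(AF)$ and a row for each pair $(a,x)$ with $x\ne M(a)$. The entry is $1$ if $K(a)=M(a)$, is $-1$ if $K(a)=x$, and is $0$ otherwise. A non-negative integer vector $w$ describes a tie-free profile with outcome $M$ exactly when $Bw\ge\mathbf 1$.

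The polyhedron $\{w\ge0: Bw\ge\mathbf 1\}$ is non-empty and contains no line, so it has a vertex. The $r$ non-zero coordinates of this vertex solve $B'w'=\mathbf 1$ for some invertible $r\times r$ submatrix $B'$ of $B$. In particular, $r\le\min(q,2m)$.

Multiply the vertex by the positive integer $|\det B'|$. By Cramer's rule and Hadamard's inequality, we obtain an integer point of the polyhedron whose $r$ non-zero coordinates are at most $r^{r/2}$. So there is a failure with at most $r^{r/2+1}$ agents. Both upper bounds follow.

*Lower bounds.* Take an invertible $k\times k$ matrix $A$ with entries $\pm1$ whose inverse has an entry of absolute value $\chi_k>1$, say in row $t$. Negating a row of $A$ negates the corresponding column of $A^{-1}$. We may therefore assume that row $t$ of $A^{-1}$ is non-negative.

Let $x=A^{-1}\mathbf 1$, so that $x_t>0$. Negating column $j$ of $A$ negates row $j$ of $A^{-1}$ and the coordinate $x_j$. Do this for every $j$ with $x_j<0$. Row $t$ of $A^{-1}$ is unaffected, and now $x\ge0$. Clearing denominators in $x$ shows that $W(A)\ne\emptyset$.

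If $w$ is an integer vector and all entries of $Aw$ are positive, then $Aw\ge\mathbf 1$. Hence
$$w_t=\sum_i (A^{-1})_{ti}\,(Aw)_i\ge\chi_k .$$
Thus $\min W(A)\ge\chi_k$. In particular no unit vector is a solution, so every column of $A$ contains a $-1$.

Lemma 5 now gives a framework with $6k+9$ arguments and $k+3$ labellings in $\sigma(AF)$, whose first failure needs at least $\chi_k$ agents. This proves both lower bounds. The final claim follows from Lemmas 5(c) and 1. ∎

Table 1 summarises the results.

| Votes | Agents needed for the first failure, in the worst case | Possible non-empty sets of odd failing sizes |
|---|---|---|
| Grounded | never fails [3] | none |
| Stable | 3 (Prop. 3) | all odd sizes from 3 on (Prop. 3) |
| Complete | 7 (Thm. 1) | all odd sizes from 3, 5 or 7 on (Thm. 1) |
| Preferred or semi-stable | $2^{\Theta(m\log m)}$ (Thm. 4) | all sets of odd sizes above 1 allowed by Lemma 1 (Thm. 3) |

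*Table 1: Failures of AWPR on tie-free profiles, for frameworks with at most $m$ arguments.*

## 7 Discussion

The work closest to ours is that of Awad, Booth, Tohmé and Rahwan [3], from which we take the rule, the postulates, and the idea of restricting votes to one semantics while requiring only a complete outcome. In their comparison, complete, preferred and semi-stable votes satisfy and violate exactly the same parts of Collective Rationality. Group size separates complete votes sharply from the other two. Theorem 2 also replaces their sufficient conditions by an exact one.

Other work on aggregating evaluations of a fixed framework has taken different routes. Caminada and Pigozzi [7] and Booth, Awad and Rahwan [5] obtain rational outcomes by repairing the result of an argument-wise vote, at the cost of Independence. Chen and Endriss [8] study which properties of extensions are preserved by quota rules. There each vote on an argument is binary, so the distinction between a plurality and a majority, which is responsible for the number seven, does not arise.

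For binary issues, the domains on which majority voting is consistent are the median spaces of Nehring and Puppe [18]. Proposition 2 is a counterpart for plurality. Its algebraic ingredients are classical [4, 9, 14, 16], and what we add is their connection with the plurality rule at a given group size. Kirousis, Kolaitis and Livieratos [17] use related algebra to show that three voters decide whether a non-binary domain has any non-dictatorial supportive aggregator. In both [17] and [18], votes and outcomes range over the same set.

Endriss [13] studies binary judgment aggregation with different constraints on votes and outcomes. The same distinction underlies promise constraint satisfaction, where it is known that majority can work for small arities and fail for large ones [2]. Lemma 5 shows that the gap between preferred and complete labellings of a single framework can express arbitrary systems of strict majority inequalities. The growth rate in Theorem 4, and the use of an inverse matrix to force large weights, come from the study of threshold gates [1, 15].

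Some questions remain. Outside stable semantics, our exact descriptions of the possible failure sets cover only odd sizes. Under complete semantics, what is left is to classify the behaviour at sizes 4, 6 and 8. Under preferred and semi-stable semantics, we do not know which patterns of even sizes occur. Nor do we know the exact complexity of deciding, for these two semantics, whether AWPR ever fails.
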